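# The Cost of Making General Logic Programs Independent of the Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic logic program terminates on ground queries under every selection rule, but a bad rule can make it exponentially slower. This paper asks whether efficiency can also be made independent of the selection rule. We count the nodes of fully explored resolution trees, for ground queries that may contain constants unknown to the program. With negation as failure, every relation computed at polynomial cost and without floundering under the Prolog rule is computed by an acyclic program at polynomial cost under *every* rule. The construction uses recursion through negation, and this is unavoidable. On lists of unknown constants, stratified programs of polynomial cost under every rule decide exactly the properties in P-uniform AC⁰, and each additional stratum gives more properties. For graph reachability, their worst-case cost is exponential in a power of the input size. With Chan's constructive negation, in contrast, three strata suffice for all polynomial-time properties of such lists.

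## 1. Introduction

Termination of a general logic program may depend on the order in which literals are selected. Acyclic programs (Apt & Bezem, 1991) terminate on ground queries for all orders. Acceptable programs (Apt & Pedreschi, 1993) do so for the left-to-right order of Prolog. Marchiori (1996a) combines the two notions, dividing a program into an acyclic part, for which the selection rule is immaterial, and a part that relies on the Prolog rule. Her graph programs show what the second part typically contains: a test such as `¬ member(Y1,[X1|P1])`, which has to be executed before the recursive call that follows it.

This division suggests a question. What does it cost to dispose of the second part altogether?

If only termination is required, earlier work indicates that little is lost. Acyclic programs without negation compute all total recursive functions (Bezem, 1993). Pedreschi, Ruggieri and Smaus (2002) transform definite programs with bounded nondeterminism into programs that terminate under all rules. These results concern the finiteness of resolution trees, and a tree can be finite and still be exponentially larger than the one built by Prolog.

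The aim of this paper is to determine when the trees can be kept *small* under all selection rules. We consider ground queries that may contain constants not occurring in the program, such as the nodes of a graph. As in the study of universal termination, trees are explored in full. We prove three results.

1. With negation as failure, a relation that has polynomial cost and does not flounder under the Prolog rule has an acyclic program of polynomial cost under every rule (Corollary 4.4). That program is not stratified.
2. With negation as failure, stratified programs of polynomial cost under every rule decide exactly the P-uniform AC⁰ properties of lists of constants (Theorem 5.4). The number of strata gives a strict hierarchy (Theorem 5.6). With $d+1$ strata, reachability costs $2^{\Omega(m^{1/(d+1)})}$ under some rule, on an explicit graph with $m$ edges (Theorem 5.5). Under the Prolog rule, two strata give all polynomial-time properties.
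3. With constructive negation (Chan, 1988), three strata give all polynomial-time properties at polynomial cost under every rule (Theorem 6.2).

Constructive negation was designed for answering non-ground queries. The last two results show that, for stratified programs, it also lowers the worst-case cost of ground queries from exponential to polynomial.

Section 2 fixes the notation, and Section 3 defines the cost measure. Sections 4, 5 and 6 prove the three results in turn. Section 7 discusses their scope and related work.

## 2. Preliminaries

We use Prolog syntax. A *literal* is an atom, a negated atom, an equality $s=t$, or an inequality $\forall(s\neq t)$. A variable of a clause is *local* if it does not occur in the head. A program is *binary* if each clause body has at most one literal. The language contains infinitely many constants, called *names*, that may occur in queries but not in programs.

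A program has *depth at most $d$* if its relations can be given ranks in $[0,d]$ such that, in every clause, the rank of the head is

- at least the rank of each positive body atom,
- greater than the rank of each negated body atom, and
- greater than 0 if the body contains an inequality.

Such a program has $d+1$ strata. A program is *stratified* if it has depth at most $d$ for some $d$.

Until Section 6 we use negation as failure (Clark, 1978). We read $s=t$ as an atom defined by `X=X ←`. We read $\forall(s\neq t)$ as $\neg q(\bar X)$, where $\bar X$ are its free variables and $q$ is a new relation defined by $q(\bar X)\leftarrow s=t$. This does not increase the depth.

A *tree* for a query is built top-down (cf. Apt & Doets, 1994). At each non-empty query, the selection rule chooses an atom or a ground negated atom. If there is none, the node *flounders*.

- A selected atom gives one child for each clause whose head unifies with it.
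- For a selected $\neg B$, a *subsidiary* tree for $B$ is built in full. If that tree fails, the node has one child, obtained by deleting $\neg B$. Otherwise the node has no child.

The *size* of a tree is its number of nodes, including those of the subsidiary trees at all levels. A tree is *clean* if its size is finite and none of these nodes flounders. A clean tree *succeeds* if its main tree contains the empty query, and *fails* otherwise.

When terms are stored with sharing, a resolution step adds a bounded number of cells to a query, and unification takes polynomial time (Paterson & Wegman, 1978). So, given the selections, a tree can be built in time polynomial in its size and in the size of its root.

**Definition 2.1 (Acyclic Program)** A ground atom $A$ *calls* $B$ in $P$ if $B$ or $\neg B$ occurs in the body of a ground instance, with head $A$, of a clause of $P$. The program is *acyclic* if there is a *level mapping* $|\ |$ from ground atoms to natural numbers such that $|A|>|B|$ whenever $A$ calls $B$. □

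The next two lemmas collect some routine facts.

**Lemma 2.2** *Let $R$ be acyclic (possibly empty). Suppose that $P$ has no local variables and no infinite chain of calls, and that no relation defined in $P$ occurs in $R$. Then $P\cup R$ is acyclic.*

*Proof.* Keep the level mapping of $R$ on atoms not defined in $P$. A ground atom defined in $P$ calls only finitely many atoms. By well-founded recursion, give it a level that exceeds all of theirs. □

**Lemma 2.3** *Let $f$ map words over a finite alphabet to ground terms over a finite set of symbols other than names. Suppose that $f$ is computable in time $T(n)\le 2^{n^{O(1)}}$. Then there is a set of clauses of the form $H\leftarrow B$, with $B$ an atom, such that:*

1. *the heads are pairwise non-unifiable, and there are no local variables and no infinite chains of calls;*
2. *for every word $w$ of length $n$, written as a list, and every ground term $e$, the only derivation of $start(w,e)$ reaches $next(f(w),e)$ in $(n+T(n))^{O(1)}$ steps.*

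*Proof.* We use the usual simulation of a Turing machine (Tärnlund, 1977). A configuration is an atom holding the state, the two halves of the tape as lists, and $e$. Each transition gives finitely many clauses.

Unreachable configurations might start infinite chains, so we add a counter. Choose a polynomial $q$ such that the machine makes fewer than $2^{q(n)}$ moves. There are three phases. First, nested loops over $w$ build a list of $q(n)$ ones. Next the machine runs, and before each move this list is decremented as a binary number, least significant bit first. The derivation fails if the decrement is impossible. Finally, a loop reads the output, written in postfix notation, and assembles $f(w)$ on a stack.

From an arbitrary ground atom, the phases are traversed in this order. Each loop other than the main loop of the machine consumes a list. Each complete decrement lowers the value of the longest prefix of the counter that consists of bits. Hence all chains of calls are finite. □

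We shall often apply this lemma to $w=1^n$ and $e=\bar a$, where $\bar a$ is an input list of length $n$. One additional loop over $\bar a$ produces $1^n$.

## 3. Worst-Case Cost

In this section we define a quantitative counterpart of termination under all selection rules, and show by an example that acyclicity does not control it.

**Definition 3.1 (Worst-Case Cost)** The *worst-case cost* $W_P(A)$ of a ground atom $A$ is the supremum of the sizes of its trees in $P$, over all selection rules. □

To compare programs with complexity classes, we take lists $\bar a=[a_1,\dots,a_n]$ of names as inputs. Such a list makes the Boolean variable $e_{ij}$ true iff $a_i=a_j$. A *property* is a set of lists of names in which membership depends only on the matrix $(e_{ij})$. A property is

- in PTIME if it can be decided from this matrix in polynomial time;
- in NC¹ if it is defined by Boolean formulas in the $e_{ij}$, computable from $1^n$ in polynomial time;
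- in AC⁰ if it is defined by constant-depth circuits of unbounded fan-in in the $e_{ij}$, computable from $1^n$ in polynomial time.

Thus NC¹ and AC⁰ always denote the P-uniform classes.

**Definition 3.2 (Cost Classes)** A program $P$ *decides* a property $S$, by means of a relation $p$, if for every list $\bar a$ of names, every tree for $p(\bar a)$ is clean and succeeds iff $\bar a\in S$. The class $\mathcal W$ consists of the properties decided by a program for which $W_P(p(\bar a))$ is bounded by a polynomial in $n$. The subclasses $\mathcal W_d$ and $\mathcal W_{bin}$ are obtained by requiring the program to have depth at most $d$, and to be binary, respectively. □

### 3.1 An Example: Counting Equal Pairs

The program PAIRS reads a list two elements at a time, and checks that the number of equal pairs is even.

```
1) even([]) ←.
2) even([X,Y|Zs]) ← X = Y, odd(Zs).
3) even([X,Y|Zs]) ← X ≠ Y, even(Zs).
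4) odd([X,Y|Zs])  ← X = Y, even(Zs).
5) odd([X,Y|Zs])  ← X ≠ Y, odd(Zs).
```

It is acyclic, and the Prolog rule builds a tree of linear size. On $n$ pairs, the rule that selects the rightmost literal builds $2^n$ branches before it performs any test.

The equalities can be moved into the heads, where no rule can postpone them. The inequalities cannot, since the program does not know the names. The next section shows how to overcome this difficulty.

## 4. Acyclic Programs of Polynomial Cost

The idea is to let the selection rule enter the wrong branch of a conditional, but to make the visit cheap. Below a wrong branch, both conjuncts of each later conditional will be false. Whichever is selected first then ends the computation, and the other is never explored. We first describe the computations to which this applies.

**Definition 4.1 (Flowchart)** A *flowchart* consists of unit clauses for a relation $test$, with pairwise non-unifiable heads, and of finitely many rules on terms, of the forms

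$$s\to t,\qquad s\to \mathit{accept},\qquad s\to \text{if } u \text{ then } t_1 \text{ else } t_0 .$$

The left sides are pairwise non-unifiable, and each contains all the variables of its rule. A *state* is a ground term. A *path* is a sequence of rule applications, in which a conditional rule may continue with either $t_1$ or $t_0$. We require all paths to be finite. The *run* from a state is the maximal path that continues with $t_1$ exactly when $test(u)$ holds. The *height* $h(s)$ is the length of a longest path from $s$. □

Heights are finite by König's lemma. With a flowchart we associate the following program ROBUST. It contains the clauses for $test$, one clause of the form 1), 2) or 3) for each rule of the corresponding form, and clauses 4)–7).

```
1) ok(s,G) ← ok(t,G).
2) ok(s,G) ← right(G).
3) ok(s,G) ←
       ¬ bad(t1,[yes(u)|G],[no(u)|G]),
       ¬ bad(t0,[no(u)|G],[yes(u)|G]).
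4) bad(S,G,H) ← ¬ right(H), ¬ ok(S,G).
5) right([]) ←.
6) right([yes(U)|G]) ← test(U), right(G).
7) right([no(U)|G])  ← ¬ test(U), right(G).
```

**Lemma 4.2** ROBUST *is acyclic. For a state $s_0$ of height $H\ge1$, every tree for $ok(s_0,[\,])$ is clean, has size $O(H^3)$, and succeeds iff the run from $s_0$ accepts.*

*Proof.* There are no local variables. A chain of calls through $ok$ and $bad$ follows a path of the flowchart, and $right$ consumes a list. So the program is acyclic by Lemma 2.2. All queries that arise are ground, so no node flounders.

A *record* is a list of ground terms $yes(u)$ and $no(u)$. It is *right* if all its entries agree with $test$, and *wrong* otherwise. If a record $g$ has length at most $H$, then every tree for $right(g)$ has size at most $c=4H+2$, and succeeds iff $g$ is right.

Consider the atoms $ok(s,g)$ such that $g$ is a record of length at most $H-h(s)$. We show by induction on $h(s)$ that every tree for such an atom is finite, and that

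$$\text{it succeeds iff } g \text{ is right and the run from } s \text{ accepts.}\tag{1}$$

If no rule applies to $s$, the tree has one node and fails. For clauses 1) and 2) the claim is immediate. For clause 3) there are two cases.

- *The record $g$ is wrong.* Both extensions of $g$ are wrong. So $right$ fails on both, and by induction so does $ok$. Hence both $bad$ atoms succeed. The literal that is selected first makes the query fail, and *only one* of the two subsidiary trees is built.
- *The record $g$ is right.* Exactly one extension $g^+$ is right. Let $g^-$ be the other one, and let $t^+,t^-$ be the corresponding states. The run continues with $t^+$. The atom $bad(t^-,g^-,g^+)$ fails, because $right(g^+)$ succeeds. The atom $bad(t^+,g^+,g^-)$ fails iff $ok(t^+,g^+)$ succeeds. So (1) follows by induction.

Let $N_k$ and $Y_k$ be the largest sizes of trees for these atoms when $h(s)\le k$ and $g$ is wrong, respectively right. Clauses 3) and 4) give main trees with at most four nodes. The case analysis therefore yields $N_0,Y_0\le1$ and

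$$N_k\le N_{k-1}+c+8,\qquad Y_k\le Y_{k-1}+N_{k-1}+2c+12 .$$

These bounds also cover clauses 1) and 2). Thus $N_H=O(H^2)$ and $Y_H=O(H^3)$. □

We now apply the lemma to arbitrary ground atoms. Fix a relation $p$ and a finite set $\Sigma$ of function symbols other than names. An *alien* of a ground atom is a maximal subterm occurrence whose principal symbol is not in $\Sigma$. The *description* of the atom consists of its arguments in prefix notation, with each alien replaced by $*$, followed by the equality matrix of the aliens.

**Theorem 4.3** *Let $S$ be a set of ground atoms with relation $p$, in which membership can be decided from the description in polynomial time.*

1. *There is an acyclic program in which every tree for a ground atom $A$ with relation $p$ is clean, has size polynomial in the size of $A$, and succeeds iff $A\in S$.*
2. *There is an acyclic program of depth at most 1 in which the same holds for the tree built by the Prolog rule.*

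*Proof.* We construct a flowchart. Its tests are `test(eq(X,X)) ←` and, for each $f\in\Sigma$, `test(is_f(f(X1,...,Xk))) ←`. It works in three phases.

The first phase keeps a stack, which initially holds the arguments of $A$. It applies the tests $is\_f$ to the top element, one after another. After a positive outcome, a rule whose left side contains $f(X_1,\dots,X_k)$ writes $f$ and replaces the top element by its arguments. If the element does not have this form, the path ends. After $|\Sigma|$ negative outcomes, the flowchart writes $*$ and moves the element to a list of aliens.

The second phase is a double loop over that list, which writes the outcomes of the $eq$ tests. The third phase runs the decision procedure on the word written, and accepts if the answer is positive. For this we read the clauses of Lemma 2.3 as rules. We may assume that the procedure takes polynomial time on all words, including those that are not descriptions.

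Each round of the first phase decreases the total size of the elements on the stack. So all paths are finite, from any state. From the initial state $s_A$ for $A$, every path has polynomial length, whatever outcomes it follows. The run from $s_A$ writes the description of $A$, so it accepts iff $A\in S$.

For part 1, add to ROBUST a clause reducing $A$ to $ok(s_A,[\,])$, and apply Lemma 4.2.

For part 2, reduce $A$ to $run(s_A)$ instead. Translate the first two forms of rule into `run(s) ← run(t)` and `run(s) ←`, and the third into

```
run(s) ← test(u), run(t1).
run(s) ← ¬ test(u), run(t0).
```

This program is acyclic by Lemma 2.2. The Prolog rule spends a bounded number of nodes on each step of the run. □

**Corollary 4.4** *Suppose that, for every ground atom $A$ with relation $p$, the Prolog rule selects no non-ground negated atom in $P$ and builds a tree of size polynomial in the size of $A$. Then there is an acyclic program in which the same such atoms succeed, and in which all trees for such atoms are clean and of polynomial size. Moreover, $\mathcal W=\mathrm{PTIME}$.*

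*Proof.* Let $\Sigma$ be the set of function symbols of $P$. Unification can only bind a variable to an alien, or compare the alien as a whole with another term. So replacing aliens by names, preserving equality and inequality, does not affect the shape of the tree. Hence the outcome for $A$ can be computed from its description in polynomial time, and Theorem 4.3 applies.

The same theorem, with $\Sigma$ the list constructors, gives $\mathrm{PTIME}\subseteq\mathcal W$. The converse follows by building one tree. □

## 5. Stratified Programs

In ROBUST, the relations $ok$ and $bad$ call each other through negation. We now show that such recursion is necessary. We first characterize the classes $\mathcal W_d$. Next we derive a lower bound for reachability, and finally we separate the classes.

### 5.1 Programs and Formulas

**Definition 5.1 ($d$-Formula)** A *guard* is a possibly empty conjunction of distinct variables $e_{ij}$. The only $(-1)$-formula is the empty disjunction. For $d\ge0$, a *$d$-formula* is a possibly empty disjunction

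$$\bigvee_\nu\,(t_\nu\wedge\neg F_\nu),$$

where the $t_\nu$ are guards and the $F_\nu$ are $(d-1)$-formulas. Its *size* is the total number of disjuncts at all levels. □

A disjunction of $d$-formulas is a $d$-formula, and every $d$-formula is a $(d+1)$-formula. By pushing negations inwards and merging adjacent gates of the same kind, a $d$-formula of size $s$ becomes an AND/OR circuit over the $e_{ij}$ and their negations. This circuit has depth at most $d+2$ and at most $s+1$ gates.

For lists of $n$ names, write $\bar a\preceq\bar c$ if $a_i=a_j$ implies $c_i=c_j$. The next lemma shows that the worst-case cost on the single input $\bar c$ limits what the program can compute on all $\bar a\preceq\bar c$. The *standard tree* of a query is obtained by selecting the leftmost atom if there is one, and the leftmost ground negated atom otherwise.

**Lemma 5.2** *Let $b\ge1$ bound the length of the clause bodies of $P$. Let $A(\bar Z)$ be an atom without names, with variables among $Z_1,\dots,Z_n$. Suppose that every tree for $A(\bar c)$ has size at most $W$, and nests subsidiary trees at most $d$ deep. Then there is a $d$-formula $F$ of size at most $(2bW)^{2d+1}$ such that, whenever $\bar a\preceq\bar c$ and the standard tree for $A(\bar a)$ is clean, this tree succeeds iff $\bar a$ satisfies $F$.*

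*If $P$ is binary, the size is at most $W$. In both cases $F$ can be computed in time polynomial in $n$, the size of $A$, and the stated bound.*

*Proof.* We use induction on $d$. The *unfolding* of a query is the part of its standard tree that is built before any negated atom is selected.

Consider the unfolding of the non-ground query $A(\bar Z)$. For a node $\nu$, let $Q_\nu$ be its query and $\theta_\nu$ the composition of the unifiers on its branch. The same sequence of clauses can be applied to $A(\bar a)$ iff the unification equations of the branch are solvable together with $\bar Z=\bar a$. This holds iff $\bar a$ is an instance of $\bar Z\theta_\nu$. No name occurs in $\bar Z\theta_\nu$, so the condition is that every $Z_i\theta_\nu$ is a variable and that $\bar a$ satisfies the guard

$$t_\nu=\bigwedge\{e_{ij}\mid Z_i\theta_\nu=Z_j\theta_\nu\}.$$

The query reached from $A(\bar a)$ is then, up to renaming, $Q_\nu$ with $a_i$ substituted for $Z_i\theta_\nu$.

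Keep only the nodes for which $\bar c$ is an instance of $\bar Z\theta_\nu$. They correspond to the nodes of the unfolding of $A(\bar c)$, so there are at most $W$ of them. If $\bar a\preceq\bar c$, every guard satisfied by $\bar a$ is satisfied by $\bar c$. Hence the unfolding of $A(\bar a)$ corresponds to the kept nodes whose guard $\bar a$ satisfies.

Call a kept node $\nu$ *final* if $Q_\nu$ consists of negated atoms only and has no variables besides the $Z_i\theta_\nu$. Rename each of these variables to one of the corresponding $Z_i$, obtaining

$$\neg B_{\nu1}(\bar Z),\dots,\neg B_{\nu r}(\bar Z),\qquad 0\le r\le bW .$$

On input $\bar c$, a selection rule may reach $\nu$, select *any one* of these literals first, and then build any tree for its atom. Therefore every tree for $B_{\nu j}(\bar c)$ has size at most $W$ and nesting at most $d-1$. In particular, $r=0$ if $d=0$. Let $F_{\nu j}$ be the $(d-1)$-formula for $B_{\nu j}$ given by induction, and put

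$$F=\bigvee_{\nu\text{ final}}\Big(t_\nu\wedge\neg\bigvee_j F_{\nu j}\Big).$$

Suppose that $\bar a\preceq\bar c$ and that the standard tree for $A(\bar a)$ is clean. Negation as failure binds no variables. So a branch ending in the empty query must pass through a final node whose guard $\bar a$ satisfies. Consider such a node $\nu$. If it leads to the empty query, the standard trees of all the $B_{\nu j}(\bar a)$ fail, and all the $F_{\nu j}$ are false. Otherwise one of these trees succeeds, and its $F_{\nu j}$ is true. Thus $F$ is correct.

The number $s_d$ of kept nodes in the whole recursion satisfies $s_0\le W$ and $s_d\le W(1+bWs_{d-1})$. So $s_d\le(2bW)^{2d+1}$. If $P$ is binary, every query has at most one literal, and $A(\bar c)$ has only one tree. The kept nodes of the whole recursion are then distinct nodes of that tree and of its subsidiary trees, so $s_d\le W$. The size of $F$ is at most $s_d$, and with shared terms each kept node is processed in polynomial time. □

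For the converse, we evaluate formulas by a program that leaves the selection rule no choice.

**Lemma 5.3** *Let $S$ be defined by $d$-formulas $F_n$ that are computable from $1^n$ in time $T(n)\le2^{n^{O(1)}}$. Then $S$ is decided by an acyclic binary program of depth at most $d$, with worst-case cost $(n+T(n))^{O(1)}$. If $d$ varies with $n$, the same holds without the bound on the depth.*

*Proof.* Code a formula as a list of terms `dj(T,F)`, one for each disjunct. Code a guard as a list of terms `e(I,J)`, with positions written in unary and counted from 0. For $0\le k\le d$ take the following clauses, except that clause 4) has an empty body when $k=0$.

```
1) or_k([dj(T,F)|Ds],As) ← and_k(T,F,As).
2) or_k([D|Ds],As) ← or_k(Ds,As).
3) and_k([e(I,J)|T],F,As) ← look_k(I,As,J,As,T,F,As).
4) and_k([],F,As) ← ¬ or_{k-1}(F,As).
5) look_k(s(I),[X|Xs],J,Ys,T,F,As) ← look_k(I,Xs,J,Ys,T,F,As).
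6) look_k(0,Xs,s(J),[Y|Ys],T,F,As) ← look_k(0,Xs,J,Ys,T,F,As).
7) look_k(0,[X|Xs],0,[X|Ys],T,F,As) ← and_k(T,F,As).
```

Every call decreases the total size of the arguments that hold pieces of the code, so these clauses are acyclic. By induction on $k$, the atom $or_k(F,\bar a)$ succeeds iff $\bar a$ satisfies the $k$-formula $F$. Each disjunct is visited at most once, and each variable of a guard costs $O(n)$ nodes.

Lemma 2.3 reduces $p(\bar a)$ to $or_d(F_n,\bar a)$, and the whole program is acyclic by Lemma 2.2. For the last assertion, drop the subscripts and always use the body of clause 4). □

**Theorem 5.4**

1. *A property is in $\mathcal W_d$ iff it is defined by $d$-formulas computable from $1^n$ in polynomial time.*
2. $\bigcup_d\mathcal W_d=\mathrm{AC}^0$.
3. $\mathcal W_{bin}=\mathrm{NC}^1$.

*Proof.* Let $\bar c$ consist of $n$ copies of one name. Then $\bar a\preceq\bar c$ for every list $\bar a$ of length $n$. A program of depth at most $d$ nests subsidiary trees at most $d$ deep. So Lemmas 5.2 and 5.3 give part 1.

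We have seen that $d$-formulas give circuits of depth $d+2$. Conversely, a circuit of constant depth and polynomial size expands into a formula of constant depth and polynomial size. Eliminating conjunctions by De Morgan's law turns the latter into a $d$-formula, for a constant $d$. This gives part 2.

The same elimination turns any Boolean formula into a $d$-formula of linear size, for some $d$. Part 3 follows from the binary case of Lemma 5.2 and the last assertion of Lemma 5.3. □

Part 3 explains the shape of ROBUST. The obvious way to make the selection rule irrelevant is to use binary clauses. That approach cannot prove Theorem 4.3 unless $\mathrm{PTIME}=\mathrm{NC}^1$.

### 5.2 An Example: Graph Reachability

We represent a directed graph with $m$ edges $(u_k,v_k)$, source $s$ and target $t$ by the list $[s,t,u_1,v_1,\dots,u_m,v_m]$. The property REACH holds if $t$ can be reached from $s$. By Theorem 4.3, it has a program of depth at most 1 whose cost under the Prolog rule is polynomial.

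We use the following theorem of Håstad (1986). *For every $k\ge2$ there is $\gamma_k>0$ such that, for all large $n$, every AND/OR circuit of depth $k$ over $n$ variables and their negations that computes parity, or its complement, has at least $2^{\gamma_k n^{1/(k-1)}}$ gates.* The idea of reducing parity to reachability goes back to Furst, Saxe and Sipser (1984).

Take $4n$ Boolean *switches* $y_{i\alpha\beta}$, with $i\in[1,n]$ and $\alpha,\beta\in\{0,1\}$. The graph $G(y)$ has nodes $v_{i\alpha}$ for $i\in[0,n]$, source $v_{00}$ and target $v_{n1}$. Each switch $y_{i\alpha\beta}$ contributes two edges

$$v_{i-1,\alpha}\to u,\qquad u'\to v_{i\beta}.$$

Here $u$ and $u'$ are new nodes, which coincide iff the switch is true. Let $G_n$ be the graph in which all switches are true. All these graphs have $8n$ edges, and none has cycles or repeated edges.

**Theorem 5.5** *Fix $d\ge0$.*

1. *If a program $P$ of depth at most $d$ decides* REACH*, even just on the graphs $G(y)$, then $W_P(p(G_n))\ge2^{\Omega(n^{1/(d+1)})}$.*
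2. *If $d$ is even,* REACH *is decided by an acyclic program of depth at most $d$ whose worst-case cost on graphs with $m$ edges is $2^{O(m^{2/(d+2)}\log m)}$.*

*Proof.* For part 1, note that $G(y)\preceq G_n$ for all $y$. Let $W=W_P(p(G_n))$. Lemma 5.2 gives a circuit of depth $d+2$, with at most $(2bW)^{2d+1}+1$ gates, that decides REACH on all the $G(y)$.

Given bits $x_1,\dots,x_n$, make $y_{i\alpha\beta}$ true iff $\alpha\oplus\beta=x_i$. Then $v_{i\beta}$ is reachable iff $\beta=x_1\oplus\dots\oplus x_i$. On these inputs, each variable $e_{jk}$ is a constant, some $x_i$, or the negation of some $x_i$. So the circuit computes parity, and for large $n$

$$(2bW)^{2d+1}+1\ \ge\ 2^{\gamma_{d+2}\,n^{1/(d+1)}} .$$

For part 2, let $\ell=\lceil m^{2/(d+2)}\rceil$. For positions $i,j$ of the input list, let $R_0(i,j)$ be the disjunction, over all sequences of at most $\ell$ edges, of the guard stating that they form a walk from $a_i$ to $a_j$. Put

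$$R_{k+1}(i,j)=\bigvee_{i=i_0,\,i_1,\dots,\,i_\ell=j}\ \neg\bigvee_{r=1}^{\ell}\neg R_k(i_{r-1},i_r).$$

Then $R_k(i,j)$ is a $2k$-formula stating that there is a walk of length at most $\ell^{k+1}$ from $a_i$ to $a_j$. So $R_{d/2}(1,2)$ defines REACH. It can be written down in time $(2m+2)^{O(\ell)}$, and Lemma 5.3 applies. □

Lemma 5.2 allows any atom $A(\bar Z)$. So the lower bound also holds when the graph is given as a list of pairs, as in the examples of Marchiori (1996a).

### 5.3 The Hierarchy of Strata

By Theorem 4.3, polynomial cost under the Prolog rule never requires depth greater than 1. Polynomial cost under all rules can require any depth.

**Theorem 5.6** *For every $d\ge1$, $\mathcal W_{d-1}$ is strictly contained in $\mathcal W_d$.*

*Proof.* For an interval $I=[i+1,j]$, let $R_I^{\alpha\beta}(y)$ state that $v_{j\beta}$ is reachable from $v_{i\alpha}$ in $G(y)$. Fix $m\ge2$. If $I$ has length $m^{k+1}$, let $r_I^{\alpha\beta}$ be $R_I^{\alpha\beta}$ for even $k$, and $\neg R_I^{\alpha\beta}$ for odd $k$. We claim that, for fixed $k$, the function $r_I^{\alpha\beta}$ has a $k$-formula in the switches that is computable in time $2^{O(m)}$.

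For $k=0$, it is a monotone function of $4m$ switches, and hence a disjunction of at most $2^{4m}$ guards. For $k>0$, divide $I$ into $m$ intervals $J$ of length $m^k$. Then $R_I^{\alpha\beta}$ is a monotone function of the $4m$ values $R_J^{\alpha'\beta'}$, and its negation is a monotone function of their negations. So, for either parity of $k$, the function $r_I^{\alpha\beta}$ is monotone in the values $\neg r_J^{\alpha'\beta'}$. Write it as a disjunction of at most $2^{4m}$ conjunctions of these values. Each conjunction is the negation of a disjunction of $(k-1)$-formulas. This proves the claim.

Now define a property $S$. For a list of length $N\ge4$, put $m=\lfloor\log_2N\rfloor$ and $n=m^{d+1}$. Lists with $N<4$ or $N<8n$ are not in $S$. For the other lists, take the $4n$ switches to be $e_{12},e_{34},\dots,e_{8n-1,8n}$, and put the list in $S$ iff $r_{[1,n]}^{01}$ holds. Since $2^{O(m)}=N^{O(1)}$, Theorem 5.4 gives $S\in\mathcal W_d$.

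Suppose that $S\in\mathcal W_{d-1}$. Set the switches as in the proof of Theorem 5.5. We obtain circuits of depth $d+1$, with $2^{O(m)}$ gates, for the parity of $n$ bits or its complement. Håstad's bound for this depth is $2^{\Omega(n^{1/d})}=2^{\Omega(m^{1+1/d})}$, a contradiction. □

## 6. Constructive Negation

The proof of Lemma 5.2 uses the fact that negation as failure binds no variables. Constructive negation does bind variables, and in this section we show that the lower bounds then disappear.

We use `sldcnf`-trees (Chan, 1988; Marchiori, 1996b), with size counted as before. Equalities and inequalities are now built in. An inequality is *primitive* if it is satisfiable but not valid. Any literal other than a primitive inequality may be selected. An equality is solved by unification, a valid inequality is deleted, and an unsatisfiable one fails. A query consisting of primitive inequalities only is a success leaf.

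For a selected $\neg B$, ground or not, the subsidiary tree is built and the disjunction of its answers is negated. Only three cases will arise.

- There is no answer, and $\neg B$ is deleted.
- The only answer is *true*, and the node fails.
- The only answer is one inequality $s\neq t$ over the variables of $B$, and $\neg B$ is replaced by $s=t$.

We let unification do the computing, since the solvability of a set of equations does not depend on the order in which they are treated. The following construction is a version of the proof by Dwork, Kanellakis and Mitchell (1984) that unification is complete for polynomial time.

Let $C$ be a circuit of binary AND and OR gates. Its *wires* are its inputs and gates, in topological order, and the last wire $o$ is the output. Take a variable $M_g$ for each AND gate $g$. We define terms $U_w,V_w$, going from the last wire to the first. Put $U_o=0$ and $V_o=1$. For $w\ne o$, each use of $w$ as an argument of a gate $g$ gives a pair:

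- $(U_g,V_g)$, if $g$ is an OR gate;
- $(U_g,M_g)$, if $g$ is an AND gate and $w$ is its first argument;
- $(M_g,V_g)$, if $g$ is an AND gate and $w$ is its second argument.

Let $U_w$ be the list of the first components of these pairs, and $V_w$ the list of the second components.

**Lemma 6.1** *For any truth assignment to the inputs, the set of equations $\{U_w=V_w\mid w\text{ is a true input}\}$ is solvable iff $C$ outputs false.*

*Proof.* Let $\sigma$ be a solution. By induction from the inputs, $U_w\sigma=V_w\sigma$ for every true wire $w$. For an OR gate this follows from one true argument. For an AND gate $g$, the two arguments give $U_g\sigma=M_g\sigma=V_g\sigma$. Since $0\neq1$, the output is false.

Conversely, suppose that the output is false. Going from the last gate to the first, let $M_g\sigma$ be $U_g\sigma$ if the first argument of $g$ is true, and $V_g\sigma$ otherwise. This is well defined, because $U_g$ and $V_g$ contain only variables of later gates.

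We show by backward induction that $U_w\sigma=V_w\sigma$ for every true wire $w$. Such a wire is not $o$. Consider the pair given by a use of $w$ in a gate $g$. If $g$ is true, then $U_g\sigma=V_g\sigma$ by induction, and for an AND gate both equal $M_g\sigma$. If $g$ is false, it is an AND gate and $w$ is its only true argument. Then $M_g\sigma$ was chosen so as to unify the pair. □

**Theorem 6.2** *For every property $S$ in* PTIME *there is an acyclic program of depth at most 2, containing a single negated atom, such that for every list $\bar a$ of $n$ names and every selection rule, the* `sldcnf`*-tree for $p(\bar a)$ has size $n^{O(1)}$ and succeeds iff $\bar a\in S$.*

*Proof.* From $1^n$, with $n\ge1$, one can compute in polynomial time a circuit that outputs true iff $\bar a\notin S$ (Ladner, 1975). Moving negations to the inputs gives an AND/OR circuit $C_n$ whose inputs are labelled $e_{ij}$ or $\neg e_{ij}$.

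The following program UNIFY executes a list of instructions on a stack.

```
1)  exec([],Rs) ←.
2)  exec([new|Is],Rs) ← exec(Is,[M|Rs]).
3)  exec([const(C)|Is],Rs) ← exec(Is,[C|Rs]).
4)  exec([cons|Is],[Y,X|Rs]) ← exec(Is,[[X|Y]|Rs]).
5)  exec([copy(I)|Is],Rs) ← fetch(I,Rs,Is,Rs).
6)  exec([post(B)|Is],[V,U,Y,X|Rs]) ←
        ¬ fire(B,X,Y,U,V),
        exec(Is,Rs).
7)  fetch(0,[X|Xs],Is,Rs) ← exec(Is,[X|Rs]).
8)  fetch(s(I),[X|Xs],Is,Rs) ← fetch(I,Xs,Is,Rs).
9)  fire(1,X,X,U,V) ← U ≠ V.
10) fire(0,X,Y,U,V) ← X ≠ Y, U ≠ V.
```

It has depth 2. Writing $\|t\|$ for the number of symbols of $t$, it is acyclic with respect to the level mapping

$$|fire(\dots)|=0,\qquad |exec(is,rs)|=\|is\|,\qquad |fetch(i,xs,is,rs)|=\|i\|+\|is\|.$$

Let $I_n$ be the following list of instructions, to be started on the stack $\bar a$. It first pushes the variables $M_g$. It then builds the terms $U_w,V_w$ of $C_n$, from the last wire to the first, using `copy` for terms already on the stack. Finally, for each input $w$ labelled $e_{ij}$ or $\neg e_{ij}$, it pushes $a_i,a_j,U_w,V_w$ and executes `post(1)` or `post(0)`, respectively. All stack positions depend only on $n$, so $I_n$ is computable in polynomial time. For $n=0$, take $I_0=[\,]$ if $[\,]\in S$, and the failing list `[cons]` otherwise.

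Lemma 2.3 reduces $p(\bar a)$ to $exec(I_n,\bar a)$, and the whole program is acyclic by Lemma 2.2.

Fix a selection rule. Every query of the main tree contains at most one positive atom, apart from equalities. Its instructions are ground and its stack is a list of known length. So at most one clause applies to it, and applying that clause binds no variable of the query. The number of such steps is polynomial.

Consider the moment at which the literal $\neg fire(\dots,U_w\sigma,V_w\sigma)$ for an input $w$ is selected, where $\sigma$ is the substitution computed so far. The subsidiary tree has at most four nodes. If $w$ is false on $\bar a$, this tree has no answer, and the literal is deleted. If $w$ is true, there are three possibilities.

- The terms $U_w\sigma$ and $V_w\sigma$ are identical. There is no answer, and the literal is deleted.
- They are not unifiable. The answer is *true*, and the node fails.
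- Otherwise the answer is $U_w\sigma\neq V_w\sigma$, and the literal is replaced by $U_w\sigma=V_w\sigma$.

In each case the effect is that of imposing the equation $U_w=V_w$.

The main tree is therefore a single branch of polynomial length. It ends in the empty query iff the equations of the true inputs are jointly solvable. By Lemma 6.1, this happens iff $C_n$ outputs false, that is, iff $\bar a\in S$. □

The terms $U_w,V_w$ have polynomial size when stored with sharing, so each step of these trees takes polynomial time. Theorems 5.5 and 6.2 give the following separation.

**Corollary 6.3** *With constructive negation, a stratified acyclic program decides* REACH *at polynomial cost under every selection rule. With negation as failure, every stratified program deciding* REACH *has worst-case cost $2^{n^{\Omega(1)}}$ on the graphs $G_n$.*

## 7. Conclusion

We have determined what is needed to make polynomial cost on ground queries independent of the selection rule. Recursion through negation suffices, and for properties of lists of names so does constructive negation. Without either, only the AC⁰ properties remain, and they form a strict hierarchy according to the number of strata.

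The lower bounds use two features of the setting. First, inputs contain constants unknown to the program. Over a fixed finite set of symbols, a program could branch by head unification alone. Second, trees are explored in full. The lower bounds do not cover an interpreter that abandons a tree at its first success, although the upper bounds do. We make no claim about the cost of non-ground queries.

We end with some remarks on related work. For definite programs, binarization (Tarau & Boyer, 1990) builds the Prolog rule into the clauses. Theorem 5.4 shows how far binary clauses can go in the presence of negation as failure. Shapiro (1984) relates the complexity of successful derivations of definite programs to alternating machines, and Debray and Lin (1993) estimate the cost of given programs under the Prolog rule. Stratification is also known to limit what can be *defined*, both over the Herbrand universe (Apt & Blair, 1990) and over finite databases (Kolaitis, 1991). The hierarchy of Theorem 5.6 is of a different kind. Every property in it has a two-stratum acyclic program that Prolog executes at polynomial cost, and the further strata serve only to keep the cost polynomial under the other selection rules.

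## References

Apt, K., & Bezem, M. (1991). Acyclic programs. *New Generation Computing, 9*, 335–363.

Apt, K., & Blair, H. (1990). Arithmetic classification of perfect models of stratified programs. *Fundamenta Informaticae, 13*, 1–17.

Apt, K., & Doets, K. (1994). A new definition of SLDNF-resolution. *The Journal of Logic Programming, 18*, 177–190.

Apt, K., & Pedreschi, D. (1993). Reasoning about termination of pure Prolog programs. *Information and Computation, 106*, 109–157.

Bezem, M. (1993). Strong termination of logic programs. *The Journal of Logic Programming, 15*, 79–97.

Chan, D. (1988). Constructive negation based on the completed database. In *Proceedings of the 5th Int. Conf. and Symp. on Logic Programming*, pp. 111–125.

Clark, K. (1978). Negation as failure. In *Logic and Databases*, pp. 293–322. Plenum Press.

Debray, S., & Lin, N.-W. (1993). Cost analysis of logic programs. *ACM Transactions on Programming Languages and Systems, 15*, 826–875.

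Dwork, C., Kanellakis, P., & Mitchell, J. (1984). On the sequential nature of unification. *The Journal of Logic Programming, 1*, 35–50.

Furst, M., Saxe, J., & Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory, 17*, 13–27.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. In *Proceedings of the 18th ACM Symposium on Theory of Computing*, pp. 6–20.

Kolaitis, P. (1991). The expressive power of stratified logic programs. *Information and Computation, 90*, 50–66.

Ladner, R. (1975). The circuit value problem is log space complete for P. *SIGACT News, 7*(1), 18–20.

Marchiori, E. (1996a). Practical methods for proving termination of general logic programs. *Journal of Artificial Intelligence Research, 4*, 179–208.

Marchiori, E. (1996b). On termination of general logic programs w.r.t. constructive negation. *The Journal of Logic Programming, 26*(1), 69–89.

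Paterson, M., & Wegman, M. (1978). Linear unification. *Journal of Computer and System Sciences, 16*, 158–167.

Pedreschi, D., Ruggieri, S., & Smaus, J.-G. (2002). Classes of terminating logic programs. *Theory and Practice of Logic Programming, 2*(3), 369–418.

Shapiro, E. (1984). Alternation and the computational complexity of logic programs. *The Journal of Logic Programming, 1*, 19–33.

Tarau, P., & Boyer, M. (1990). Elementary logic programs. In *Proceedings of PLILP'90*, LNCS 456, pp. 159–173. Springer-Verlag.

Tärnlund, S.-Å. (1977). Horn clause computability. *BIT, 17*, 215–226.
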